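# Source-Independent Convergence Rates of the Constrained BA Algorithm under Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained Blahut-Arimoto (CBA) algorithm computes the rate-distortion (RD) function at a prescribed distortion with error $O(\log N/n)$ after $n$ iterations, where $N$ is the size of the reproduction alphabet. This guarantee is lost as the reproduction grid is refined. In this paper, we determine what replaces $\log N$ for squared error in $\mathbb R^d$. On the continuous alphabet, the first $n$ errors sum to at most $\frac d2\log(n+1)$, for every source of finite variance and every target distortion. On every finite uniform grid they sum to at most $\frac d2\log(30(n+1))$, and a similar bound holds for the distortion-rate (DR) function. For a fixed compactly supported source away from phase transitions, the $n$-th error is asymptotic to $d/(2n)$, so the constant $d/2$ is optimal. Nevertheless, the logarithm cannot be removed from the last iterate: in every dimension $d\ge2$, the worst-case error has order $d\log n/n$, even among almost uniform sources.

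## 1 Introduction

The rate-distortion (RD) function is the basic performance limit of lossy compression [1, 2]. For a source $X\in\mathbb R^d$ and squared error, it is
$$R(D)=\inf\{I(X;Y):\ \mathbb E|X-Y|^2\le D\}.$$
It is rarely known in closed form. The standard numerical method is the Blahut-Arimoto (BA) algorithm [3, 4], which keeps a Lagrange multiplier fixed.

The constrained BA (CBA) algorithm of Chen et al. [5] recomputes the multiplier at every step, so that every iterate has the target distortion or, for the distortion-rate (DR) function, the target rate. Fixed-distortion iterations also appear in [6, 7, 8]. Started from the uniform distribution on $N$ letters, the CBA algorithm has error at most $(\log N)/n$ after $n$ steps [5].

Most sources tested in [5] are discretizations of continuous ones, so $N$ describes the grid and not the source. For the uniform source, the reported iteration counts grow quickly as the grid is refined. The classical telescoping argument [9, 10] gives no information about this limit. Its constant is the divergence of the optimal reproduction law from the initial one, and under squared error the optimal law is typically discrete [11], so this divergence becomes infinite. We therefore ask: *what takes the place of $\log N$ when the grid is arbitrarily fine, and does the rate $1/n$ survive?*

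We show that $\log N$ can be replaced by $\frac d2\log(n+1)$, with no dependence on the source or on the distortion. For a fixed compactly supported source away from phase transitions, the rate $1/n$ survives, with the universal constant $d/2$. It does not survive uniformly over sources: for $d\ge2$, the worst-case error has order $d\log n/n$.

The closest earlier results concern a fixed convex objective, which corresponds to a fixed multiplier. Chizat [14] proved the rate $O(\log n/n)$ for multiplicative updates of measures on a compact manifold. His constants depend on the problem, and his lower bounds for these updates match only up to the logarithm. Complexity bounds for the BA and CBA algorithms on discretized sources with bounded support were given in [15]. Recently, Gupta and Mukherjee [16, Cor. 2.3] studied the continuous-time analogue of the BA algorithm for Gaussian mixture likelihoods. They bounded its error at time $T$ by $\frac dT\big(\frac12+\log(10\varrho^2\sqrt{T/d})\big)$, where $\varrho\ge1$ bounds the diameter of the data. They also exploit concentration at scale $T^{-1/2}$ near nondegenerate maxima, which is the picture behind our constant $d/2$. Our upper bound has the same leading term as theirs, but it has no diameter term and holds for the discrete iteration with a moving multiplier. We also prove its sharpness.

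In other settings, tightness of the rate $\log n/n$ is known for mirror descent with logarithmic barriers [17], and exponential convergence of the BA algorithm under a spectral gap is studied in [18].

Section 2 sets up the algorithm. Section 3 states and proves the main results. Section 4 gives an example and some consequences, and Section 5 concludes.

## 2 Constrained BA Algorithm under Squared Error

Let $X$ have law $p$ on $\mathbb R^d$, with $D_{\max}=\mathbb E|X-\mathbb EX|^2<\infty$. Logarithms are natural. For a measure $r$ and $\lambda>0$, put
$$Z_{r,\lambda}(x)=\int e^{-\lambda|x-y|^2}r(dy),\qquad c_{r,\lambda}(y)=\int\frac{e^{-\lambda|x-y|^2}}{Z_{r,\lambda}(x)}\,p(dx),\qquad F(r,\lambda)=-\int\log Z_{r,\lambda}\,dp-\lambda D .$$
The channel $w_{r,\lambda}(dy|x)=e^{-\lambda|x-y|^2}r(dy)/Z_{r,\lambda}(x)$ has output law $c_{r,\lambda}\,r$. Under this channel,
$$\partial_\lambda F=\mathbb E|X-Y|^2-D,\qquad \partial_\lambda^2F=-\mathbb E\operatorname{Var}\big(|X-Y|^2\,\big|\,X\big)\le0. \tag{2.1}$$
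If $r$ is a probability measure and $w$ is a channel with distortion $D_w$, the Gibbs variational principle gives
$$F(r,\lambda)\le\int D_{KL}\big(w(\cdot|x)\,\|\,r\big)\,p(dx)+\lambda(D_w-D), \tag{2.2}$$
with equality for $w=w_{r,\lambda}$. The equality case and (2.1) show that
$$R(D)\le\max_{\lambda>0}F(r,\lambda)\quad\text{whenever the maximum is attained.} \tag{2.3}$$

### 2.1 The iteration for the RD function

We consider two reproduction alphabets.

* **Continuous alphabet.** The alphabet is $\mathbb R^d$, the initial measure $r_0$ is Lebesgue measure, and $0<D<D_{\max}$.
* **Grid.** The alphabet is $G=G_1\times\dots\times G_d$, where each $G_i$ is a finite arithmetic progression of step $h$, and $r_0$ is counting measure. The source lies in the box $G+[-h/2,h/2]^d$, and $\mathbb E\min_{y\in G}|X-y|^2<D<\min_{y\in G}\mathbb E|X-y|^2$. Here $R(D)$ denotes the RD function with $Y\in G$.

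The CBA iteration is
$$\lambda_n=\arg\max_{\lambda>0}F(r_n,\lambda),\qquad R_n=F(r_n,\lambda_n),\qquad r_{n+1}=c_{r_n,\lambda_n}\,r_n. \tag{2.4}$$
Rescaling $r_0$ changes $R_0$ but no multiplier and no later iterate. Hence on a grid this is Algorithm 1 of [5] with exact root finding, and $\partial_\lambda F$ is the function called $G_R$ there.

On the continuous alphabet, $\lambda_0=d/(2D)$, and $r_1$ is the law of $X$ plus independent $\mathcal N(0,\frac DdI)$ noise. In all other cases $r_n$ is a finite measure with full support and finite second moment. Then $\partial_\lambda F(r_n,\cdot)$ decreases strictly from a positive value to a negative limit, so $\lambda_n$ is well defined.

Let $I_n$ be the mutual information of the channel $w_{r_n,\lambda_n}$. By (2.2) and (2.3), we have $R(D)\le R_{n+1}\le I_n\le R_n$ for $n\ge1$. Thus the errors
$$\Delta_n=R_n-R(D),\qquad n\ge1,$$
are nonnegative and non-increasing.

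### 2.2 The iteration for the DR function

Take the continuous alphabet, a rate $R>0$ and an initial guess $D_0>0$, and perform the first update with $\lambda_0=d/(2D_0)$. For $n\ge1$, choose $\lambda_n$ as in [5], so that
$$-\int\log Z_{r_n,\lambda_n}\,dp-\lambda_nD_n=R, \tag{2.5}$$
where $D_n$ is the distortion of $w_{r_n,\lambda_n}$. Then update $r_n$ as in (2.4).

The left side of (2.5) is the mean divergence of the channel from $r_n$, which increases from $0$ to $\infty$ with the multiplier. In particular $I_n\le R$. Applying (2.2) to $r_{n+1}$, $\lambda_{n+1}$ and the $n$-th channel gives $D_{n+1}\le D_n$ for $n\ge1$.

## 3 Convergence Analysis

We state all the results first, beginning with the upper bounds.

**Theorem 3.1.** *On the continuous alphabet, for every source of finite variance, every $D\in(0,D_{\max})$ and every $n\ge1$,*
$$\sum_{k=1}^n\Delta_k\le\frac d2\log(n+1),\qquad\text{and hence}\qquad\Delta_n\le\frac{d\log(n+1)}{2n}.$$

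**Remark 3.1.** For $n=1$ the bound is half a bit per dimension. This case follows from the classical bound on the rate loss of the additive Gaussian test channel [12, 13]. Theorem 3.1 continues that bound through all later iterations.

**Theorem 3.2.** *On every grid, and for every $n\geq 1$,*
$$\sum_{k=1}^n\Delta_k\le\frac d2\log\big(30(n+1)\big).$$
*Thus $O\big(\frac d\varepsilon\log\frac d\varepsilon\big)$ iterations give accuracy $\varepsilon\le d/2$, whatever the step and the size of the grid.*

**Theorem 3.3.** *The iteration for the DR function satisfies, for every $n\ge1$,*
$$0\le R-R(D_n)\le\frac d{2n}\Big[\log(n+1)+\frac{D_n}{D_0}-1-\log\frac{D_n}{D_0}\Big].$$

The remaining two theorems concern the continuous alphabet. For compactly supported $p$, it is classical [2, 19] that there are $\lambda_*>0$ and a probability measure $r_*$ such that
$$R(D)=F(r_*,\lambda_*),\qquad c_*:=c_{r_*,\lambda_*}\le1\ \text{ on }\mathbb R^d. \tag{3.1}$$
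Indeed, let $-\lambda_*$ be a subgradient of $R$ at $D$. Then $\inf_rF(r,\lambda_*)=R(D)$ by (2.2). The infimum is attained by a measure on the convex hull of $\operatorname{supp}p$, and $c_*\le1$ is the first-order condition.

We call $D$ *regular* if, for such a pair, $\nabla^2c_*$ is negative definite at every point where $c_*=1$. At an atom $y$ of $r_*$ this means $2\lambda_*\operatorname{Cov}(X|Y=y)\prec I$. The failure of this inequality is Rose's condition for a splitting phase transition [11].

**Theorem 3.4.** *If $p$ has compact support and $D$ is regular, then $n\Delta_n\to d/2$.*

**Theorem 3.5.** *Let $d\ge2$. For every sufficiently large $n$, there are a source and a distortion $D$ such that*
$$\Delta_n>10^{-6}\,\frac{d\log n}{n}.$$
*The source can be taken to be supported on a box, with a density that varies there by at most one percent.*

**Remark 3.2.** Theorems 3.1 and 3.5 determine the worst-case error for $d\ge2$ and large $n$ up to an absolute factor, which we have not optimized. The source in Theorem 3.5 depends on $n$.

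### 3.1 Upper bounds for the RD and DR functions

The usual analysis compares $r_n$ with an optimal reproduction law. We instead expand the product that defines $r_{n+1}$, and test it against $n+1$ correlated copies of the source.

**Lemma 3.1.** *Let $r_0$ be Lebesgue measure or counting measure on a grid. Let $\lambda_0,\dots,\lambda_n>0$ be arbitrary, and let $r_{k+1}=c_{r_k,\lambda_k}r_k$. Suppose that $\mathbb E|X-Y|^2\le D$. Let $X_0,\dots,X_n$ be conditionally independent given $Y$, with each $(X_k,Y)$ distributed as $(X,Y)$. Put*
$$\Lambda=\sum_{k=0}^n\lambda_k,\qquad\bar X=\frac1\Lambda\sum_{k=0}^n\lambda_kX_k,\qquad V=\Lambda D-\mathbb E\sum_{k=0}^n\lambda_k|X_k-\bar X|^2 .$$
*Then*
$$\sum_{k=0}^nF(r_k,\lambda_k)\le nI(X;Y)-\mathbb E\log Z_{r_0,\Lambda}(\bar X)-V, \tag{3.2}$$
*and*
$$V\ge\frac{\Lambda D}{n+1},\qquad V\ge\Lambda\,\mathbb E|\bar X-Y|^2. \tag{3.3}$$

**Proof.** Define
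$$W(x_0,\dots,x_n)=\int\prod_{k=0}^n\frac{e^{-\lambda_k|x_k-y|^2}}{Z_{r_k,\lambda_k}(x_k)}\,r_0(dy).$$
Its integral against $p^{\otimes(n+1)}$ is the total mass of $r_{n+1}$, which is $1$. The Donsker-Varadhan inequality, the chain rule and data processing give
$$\mathbb E\log W(X_0,\dots,X_n)\le D_{KL}\big(P_{X_0\cdots X_n}\|p^{\otimes(n+1)}\big)=\sum_{k=1}^nI(X_k;X_0,\dots,X_{k-1})\le nI(X;Y).$$
We have the identity
$$\sum_k\lambda_k|X_k-y|^2=\sum_k\lambda_k|X_k-\bar X|^2+\Lambda|\bar X-y|^2. \tag{3.4}$$
It shows that $\mathbb E\log W=\sum_kF(r_k,\lambda_k)+V+\mathbb E\log Z_{r_0,\Lambda}(\bar X)$, which proves (3.2).

Taking $y=Y$ in (3.4) gives the second inequality in (3.3). For the first, note that $\mathbb E|X_k-X_l|^2=2\,\mathbb E|X-\mathbb E[X|Y]|^2\le2D$ when $k\ne l$. Therefore
$$\mathbb E\sum_k\lambda_k|X_k-\bar X|^2=\frac1\Lambda\sum_{k<l}\lambda_k\lambda_l\,\mathbb E|X_k-X_l|^2\le D\Big(\Lambda-\frac1\Lambda\sum_k\lambda_k^2\Big)\le\frac{n\Lambda D}{n+1}.\qquad\blacksquare$$

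**Proof of Theorems 3.1 and 3.3.** For Lebesgue measure, $Z_{r_0,\Lambda}=(\pi/\Lambda)^{d/2}$. Taking the infimum over $Y$ in Lemma 3.1 gives, for every $D>0$ and all multipliers,
$$\sum_{k=0}^nF(r_k,\lambda_k)\le nR(D)+\frac d2\log\frac\Lambda\pi-\frac{\Lambda D}{n+1}. \tag{3.5}$$
The right side is largest at $\Lambda=(n+1)d/(2D)$, where it equals $nR(D)+\frac d2\log\frac{(n+1)d}{2\pi eD}$. So no estimate on the multipliers is needed.

Put $\omega=2\lambda_0D/d$. Then $F(r_0,\lambda_0)=\frac d2\log\frac d{2\pi eD}-\frac d2(\omega-1-\log\omega)$. Subtracting this term yields
$$\sum_{k=1}^n\big[F(r_k,\lambda_k)-R(D)\big]\le\frac d2\big[\log(n+1)+\omega-1-\log\omega\big]. \tag{3.6}$$
For the RD iteration, $\omega=1$, and Theorem 3.1 follows because $\Delta_k$ is non-increasing.

For the DR iteration, apply (3.6) with $D=D_n$, so that $\omega=D_n/D_0$. By (2.5), $F(r_k,\lambda_k)=R+\lambda_k(D_k-D_n)\ge R$ for $1\le k\le n$. Also $R(D_n)\le I_n\le R$. This proves Theorem 3.3. $\blacksquare$

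**Proof of Theorem 3.2.** Put $m=n+1\ge2$, and let $Y\in G$ attain $R(D)$. For every $\mu>0$ we have $R_0\ge F(r_0,\mu)$, so (3.2) gives
$$\sum_{k=1}^n\Delta_k\le\log\sup_xZ_{r_0,\mu}(x)+\mu D-\mathbb E\log Z_{r_0,\Lambda}(\bar X)-V. \tag{3.7}$$

*Case 1: $h^2\ge D/(dm)$.* Since $Z_{r_0,\Lambda}(\bar X)\ge e^{-\Lambda|\bar X-Y|^2}$, the last two terms of (3.7) have nonpositive sum by (3.3). Take $\mu=d/(2D)$. Comparing a sum with an integral in each coordinate gives
$$Z_{r_0,\mu}\le\big(1+h^{-1}\sqrt{\pi/\mu}\big)^d\le\big(1+\sqrt{2\pi m}\big)^d.$$
Thus (3.7) is at most $\frac d2\log\big(e(1+\sqrt{2\pi m})^2\big)\le\frac d2\log(30m)$.

*Case 2: $h^2<D/(dm)$.* Let $\theta_i(a)=\sum_{j=0}^{|G_i|-1}e^{-aj^2}$. Order the points of $G_i$ by their distance from a real number $x_i$, starting at $j=0$. The $j$-th distance is at least $jh/2$. If $x_i\in G_i+[-h/2,h/2]$, it is at most $(j+\frac12)h$, and $(j+\frac12)^2\le2j^2+\frac12$. Since $\bar X$ lies in the box, it follows that
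$$Z_{r_0,\mu}\le\prod_i\theta_i(\mu h^2/4),\qquad Z_{r_0,\Lambda}(\bar X)\ge e^{-d\Lambda h^2/2}\prod_i\theta_i(2\Lambda h^2).$$
Grouping terms in blocks of $\ell$ shows that $\theta_i(a/\ell^2)\le\ell\,\theta_i(a)$ for every integer $\ell\ge1$.

Take $\mu=\Lambda/(2m)$ and $\ell=\lceil4\sqrt m\rceil\le5\sqrt m$. Then $\mu h^2/4\ge2\Lambda h^2/\ell^2$, and $\mu D+d\Lambda h^2/2\le\Lambda D/m\le V$. Thus (3.7) is at most $d\log\ell\le\frac d2\log(25m)$. $\blacksquare$

### 3.2 The exact rate at regular distortions

In this subsection $p$ has compact support, and constants may depend on $p$ and $D$. We identify $r_n$ with its density $\prod_{k<n}c_{r_k,\lambda_k}$, which is smooth and positive.

Write $Z_*=Z_{r_*,\lambda_*}$ and $\zeta_n=Z_{r_n,\lambda_*}/Z_*-1$. Since $\int\zeta_n\,dp=\int(c_*-1)\,dr_n$, we have
$$\Delta_n=\big[F(r_n,\lambda_n)-F(r_n,\lambda_*)\big]+\int(1-c_*)\,dr_n+\int\big(\zeta_n-\log(1+\zeta_n)\big)\,dp. \tag{3.8}$$
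All three terms are nonnegative. We first use this to control the curvature of $\log r_n$.

**Lemma 3.2.** *Uniformly on each fixed ball, $\nabla^2\log r_n=n\nabla^2\log c_*+O(\sqrt{n\log n})$.*

**Proof.** We have $\Delta_n\to0$, and $c_*$ vanishes at infinity. So $(r_n)$ is tight by (3.8). Consequently $Z_{r_n,\lambda}$ is bounded below on $\operatorname{supp}p$, uniformly in $n\ge1$ and in $\lambda$ from any bounded set.

We claim that $-\partial_\lambda^2F(r_n,\lambda)$ is bounded away from zero for large $n$ and $\lambda\in J=[\lambda_*/2,2\lambda_*]$. Otherwise, by (2.1) and dominated convergence, some weak limit point $r$ of $(r_n)$ satisfies $\partial_\lambda^2F(r,\mu)=0$ for some $\mu\in J$. Then, for $p$-almost every $x$, the distance $|x-y|$ is constant $r$-almost surely. Hence, for all $\lambda>0$,
$$F(r,\lambda)=\lambda\Big(\iint|x-y|^2\,p(dx)\,r(dy)-D\Big)\ge\lambda(D_{\max}-D).$$
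This contradicts $F(r,\lambda)\le\lim R_n=R(D)$, and proves the claim.

By the claim and concavity, the first term of (3.8) is at least a positive constant times $\min(|\lambda_n-\lambda_*|,\lambda_*/2)^2$. Thus $|\lambda_n-\lambda_*|=O(\sqrt{\Delta_n})$ for large $n$. Since $\zeta_n$ is uniformly bounded on $\operatorname{supp}p$, the last term of (3.8) gives $\int\zeta_n^2\,dp=O(\Delta_n)$. Together these imply
$$\int\big|Z_{r_n,\lambda_n}^{-1}-Z_*^{-1}\big|\,dp=O(\sqrt{\Delta_n}).$$

The kernel $e^{-\lambda|x-y|^2}$ and its first two $y$-derivatives are bounded, and are Lipschitz in $\lambda\in J$. Therefore $\log c_{r_n,\lambda_n}-\log c_*$ has $C^2$ norm $O(\sqrt{\Delta_n})$ on the ball, for large $n$. Finally, sum over the iterations. Theorem 3.1 and the Cauchy-Schwarz inequality give $\sum_{k=1}^n\sqrt{\Delta_k}=O(\sqrt{n\log n})$. $\blacksquare$

Next, an argument of Cramér-Rao type shows that $r_n$ cannot concentrate too quickly.

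**Lemma 3.3.** *If $D$ is regular, then $\Delta_n\ge\frac d{2n}-O(n^{-5/4})$.*

**Proof.** The set $\{c_*=1\}$ is compact and discrete, so it consists of finitely many points $y_j$. Put $H_j=-\nabla^2c_*(y_j)=-\nabla^2\log c_*(y_j)\succ0$ and $\tau=n^{-1/4}$. Outside the balls $B(y_j,\tau)$, the function $1-c_*$ is at least a positive constant times $\tau^2$. By (3.8) and Theorem 3.1, the $r_n$-mass of that region is $O(\Delta_n/\tau^2)=O(\tau)$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Set $\chi_j(y)=\chi((y-y_j)/\tau)$ and $g=\nabla\log r_n$. For large $n$, the $\chi_j$ have disjoint supports. Integration by parts gives
$$-\sum_j\int\chi_j\,(y-y_j)\cdot g\,dr_n=\sum_j\int\operatorname{div}\big(\chi_j\,(y-y_j)\big)\,dr_n=d+O(\tau),$$
because the divergences are uniformly bounded and equal $d$ on the balls $B(y_j,\tau)$.

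By Lemma 3.2, $-\nabla^2\log r_n=nH_j+O(n\tau)$ on the support of $\chi_j$. Also $\nabla^2\chi_j=O(\tau^{-2})=O(n\tau)$. Using $\nabla^2r_n=r_n(\nabla^2\log r_n+gg^{\mathsf T})$ and integrating by parts twice, we obtain
$$\sum_j\int\chi_j\,g^{\mathsf T}H_j^{-1}g\,dr_n=\sum_j\int\operatorname{tr}\Big[H_j^{-1}\big(\nabla^2\chi_j-\chi_j\nabla^2\log r_n\big)\Big]dr_n\le nd\,(1+O(\tau)).$$
The last two displays and the Cauchy-Schwarz inequality yield
$$\sum_j\int\chi_j\,(y-y_j)^{\mathsf T}H_j(y-y_j)\,dr_n\ge\frac dn\,(1-O(\tau)).$$
On the support of $\chi_j$, Taylor's formula gives $1-c_*\ge(\frac12-O(\tau))(y-y_j)^{\mathsf T}H_j(y-y_j)$. The lemma now follows from (3.8). $\blacksquare$

The constants in Lemma 3.3 and Theorem 3.1 agree, and this forces the limit.

**Proof of Theorem 3.4.** Choose $C$ so that $\Delta_k-\frac d{2k}+Ck^{-5/4}\ge0$ for all $k\ge1$. By Theorem 3.1, the partial sums of this nonnegative sequence are bounded. Hence $\sum_k(\Delta_k-\frac d{2k})$ converges. For $0<\alpha<1$, monotonicity gives
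$$(1-\alpha)\,n\Delta_n\le\sum_{\alpha n<k\le n}\Delta_k=\frac d2\log\frac1\alpha+o(1).$$
Letting $n\to\infty$ and then $\alpha\to1$ gives $\limsup n\Delta_n\le d/2$. Lemma 3.3 gives $\liminf n\Delta_n\ge d/2$. $\blacksquare$

### 3.3 The worst-case lower bound

We construct a source for which $1-c_*$ has narrow wells at height zero and a wide well at a slightly greater height. The wide well gains an entropy of order $\log n$, which delays convergence. The difficulty is that the objective normally penalizes moving mass between wells. We arrange the wells so that mass can move without changing any low Fourier coefficient, and then the penalty is too weak to act within $n$ steps.

It is convenient to start with a periodic problem. Let $p$ be a positive continuous function, periodic under a rectangular lattice, with mean $\langle p\rangle=1$. Let $P_s$ denote convolution with $\mathcal N(0,2sI)$, which multiplies $e^{i\xi\cdot y}$ by $e^{-s|\xi|^2}$. For a nonnegative periodic measure $\rho$ of mean one, define
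$$\tilde F(\rho,s)=-\langle p\log P_s\rho\rangle+\Gamma(s),\qquad\Gamma(s)=-\frac d2\log(4\pi s)-\frac D{4s}.$$
As in (2.1), this is strictly concave in $\lambda=1/(4s)$. The periodic iteration is
$$\rho_0=1,\qquad s_k=\arg\max_{s>0}\tilde F(\rho_k,s),\qquad\rho_{k+1}=\rho_k\,P_{s_k}\big(p/P_{s_k}\rho_k\big).$$

**Lemma 3.4.** *Suppose that $s_0,\dots,s_n$ exist. Let $\rho_*$ be a nonnegative periodic measure of mean one such that $\tilde F(\rho_*,\cdot)$ has a maximizer $s_*$, and put $\delta_k=\tilde F(\rho_k,s_k)-\tilde F(\rho_*,s_*)$. Let $B_L$ be a box with $L$ periods along each side, and let $\Delta_k^L$ be the CBA errors for the source with density $p\mathbf 1_{B_L}/|B_L|$. Then*
$$\liminf_{L\to\infty}\Delta_k^L\ge\delta_k\qquad(1\le k\le n).$$
*In particular, $\sum_{k=1}^n\delta_k\le\frac d2\log(n+1)$.*

**Proof.** For large $L$ we have $D<D_{\max}$. Rescale $r_0$ and write the CBA iterates as $\rho_k^L/|B_L|$, with $\rho_0^L=1$. With $\lambda=1/(4s)$,
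$$F(r_k,\lambda)-\log|B_L|=-\frac1{|B_L|}\int_{B_L}p\log P_s\rho_k^L+\Gamma(s). \tag{3.9}$$
If $s^L_k$ maximizes (3.9), then $\rho_{k+1}^L=\rho_k^L\,P_{s_k^L}\big(\mathbf 1_{B_L}\,p/P_{s_k^L}\rho_k^L\big)$.

For a positive continuous periodic $f$, write $f^L\rightsquigarrow f$ if the following three conditions hold:

* the $f^L$ are nonnegative and uniformly bounded on $\mathbb R^d$;
* they are uniformly bounded away from zero on $B_L$;
* $f^L(x_L)-f(x_L)\to0$ whenever $\operatorname{dist}(x_L,B_L^c)\to\infty$.

This relation is preserved by products and by taking reciprocals on $B_L$, extended by zero. By dominated convergence, it implies $P_{s_L}f^L\rightsquigarrow P_sf$ when $s_L\to s>0$. It also implies that the average of $p\log f^L$ over $B_L$ tends to $\langle p\log f\rangle$.

Suppose that $\rho_k^L\rightsquigarrow\rho_k$, which holds for $k=0$. Then (3.9) converges pointwise to $\tilde F(\rho_k,s)$. These functions are concave in $\lambda$, and the limit has a unique maximizer. Hence the maximizers and the maxima converge, and it follows that $\rho_{k+1}^L\rightsquigarrow\rho_{k+1}$. By induction, $R_k-\log|B_L|\to\tilde F(\rho_k,s_k)$ for all $k\le n$.

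Similarly, $P_s(\mathbf 1_{B_L}\rho_*)\rightsquigarrow P_s\rho_*$, where we take $B_L$ half-open. Applying (2.3) to the probability measure $\mathbf 1_{B_L}\rho_*/|B_L|$ gives $\limsup\,(R(D)-\log|B_L|)\le\tilde F(\rho_*,s_*)$. This proves the first assertion. The second follows from Theorem 3.1. $\blacksquare$

**The construction.** On the plane, put $u=\cos y_1$ and $v=\cos(\sqrt{12}\,y_2)$. Define
$$f_0=(u+1)(u-\tfrac12),\qquad f_1=u(u+\tfrac12)=f_0+\tfrac12,$$
$$\psi_0=\frac{1+v}2f_0^2+\frac{1-v}2f_1^2,\qquad\psi=\psi_0+\gamma\,(u^2-\tfrac14)^2,$$
where $0<\gamma\le1$. The frequencies of the period lattice are $\xi=(j,\sqrt{12}\,l)$ with $j,l\in\mathbb Z$. We need two facts about them.

* All frequencies of $\psi$ satisfy $|\xi|^2\le16$. Indeed, $\psi$ is a quartic in $u$ plus $v(f_0^2-f_1^2)/2$, and $f_0^2-f_1^2$ is quadratic in $u$.
* Every frequency other than $(j,0)$ with $|j|\le2$ satisfies $|\xi|^2\ge9$.

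Fix a small $\eta>0$ depending only on $d$. For large $n$, set
$$q=n^{-1/17},\qquad s_*=\log\frac1q,\qquad\kappa=\eta q^{16},\qquad t=n\kappa=\eta n^{1/17},\qquad\gamma=\frac{\log t}{40\,t}.$$
Let $a=1-\kappa P_{s_*}^{-1}\psi$, where the inverse acts on trigonometric polynomials. By the first fact, $|a-1|\le C\eta$ with an absolute constant $C$.

Let $\rho_*$ be the periodic measure of mean one, even in $y_1$, with half of its mass at $(u,v)=(-\frac12,-1)$ and half at $(u,v)=(\frac12,1)$. The function $\psi$ vanishes on its support. Put $\varphi=a\,P_{s_*}\rho_*$. Then $\varphi>0$ and $\langle\varphi\rangle=\langle(1-\kappa\psi)\rho_*\rangle=1$.

Finally, let $p$ be the tensor product of $\nu=\lfloor d/2\rfloor$ copies of $\varphi$, constant in the last coordinate if $d$ is odd. The periodic iterates have the same product form, and we denote a product measure by its planar factor. Thus
$$\tilde F(\rho,s)=-\nu\langle\varphi\log P_s\rho\rangle+\Gamma(s).$$
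We choose $D$ so that $\partial_s\tilde F(\rho_*,s_*)=0$. Below, implied constants depend only on $d$, and $o(1)$ refers to $n\to\infty$.

**Lemma 3.5.** *For large $n$, we have $D>0$ and the hypotheses of Lemma 3.4 hold. Moreover,*
$$\nu\kappa\langle\psi\rho_n\rangle\le\delta_n,\qquad\langle u\rho_n\rangle=O(\sqrt{\delta_n}/q), \tag{3.10}$$
*and there is a polynomial $T$ of degree at most two such that, uniformly on the plane,*
$$\log\rho_n=-t\psi+T(u)+o(1). \tag{3.11}$$

**Proof.** *Step 1: the multipliers.* The Fourier coefficients of a nonnegative measure $\rho$ of mean one have modulus at most one. So $P_s\rho-1$ and its first two $s$-derivatives are $O(q)$, uniformly in $\rho$ and in $|s-s_*|\le1$. In particular $\Gamma'(s_*)=O(q)$, which gives $D=2ds_*+O(qs_*^2)>0$. It follows that, for every $\rho$,
$$\partial_s\tilde F(\rho,s_*)=O(q),\qquad\partial_s^2\tilde F(\rho,s)=-\frac{d+o(1)}{2s_*^2}\quad\text{for }|s-s_*|\le1.$$
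Hence $\tilde F(\rho,\cdot)$ has a critical point within $O(qs_*^2)$ of $s_*$. By concavity in $\lambda$, this point is the global maximizer. So all $s_k$ exist, and Lemma 3.4 applies. Since $\tilde F(\rho_0,s_0)\le\tilde F(\rho_*,s_0)+O(q)$, we also have $\delta_0\le O(q)$. Therefore
$$\sum_{k=0}^n\delta_k\le O(\log n). \tag{3.12}$$

*Step 2: the error decomposition.* Put $\zeta_k=P_{s_*}\rho_k/P_{s_*}\rho_*-1=O(q)$. Then $\langle\varphi\zeta_k\rangle=-\kappa\langle\psi\rho_k\rangle$, so, as in (3.8),
$$\delta_k=\big[\tilde F(\rho_k,s_k)-\tilde F(\rho_k,s_*)\big]+\nu\kappa\langle\psi\rho_k\rangle+\nu\big\langle\varphi\,(\zeta_k-\log(1+\zeta_k))\big\rangle .$$
Each term is nonnegative. This gives the first part of (3.10), together with
$$|s_k-s_*|=O(s_*\sqrt{\delta_k}),\qquad\langle|\zeta_k|\rangle=O(\sqrt{\delta_k}).$$
Since $\langle u\rho_*\rangle=0$, we have $q\langle u\rho_n\rangle=\langle u\,P_{s_*}(\rho_n-\rho_*)\rangle=O(\sqrt{\delta_n})$. This is the second part of (3.10).

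*Step 3: the update.* Write $\rho_{k+1}/\rho_k=P_{s_k}a+P_{s_k}b_k$, where
$$b_k=a\,\frac{P_{s_*}\rho_*-P_{s_k}\rho_k}{P_{s_k}\rho_k}.$$
This function is even in $y_1$ and is uniformly $O(q)$. Moreover $\langle|b_k|\rangle=O(\langle|\zeta_k|\rangle+q|s_k-s_*|)=O(\sqrt{\delta_k})$. By the second fact on frequencies,
$$P_{s_k}b_k=\beta_k+\ell_k+O(q^9\sqrt{\delta_k}),$$
where $\beta_k=\langle b_k\rangle$, and $\ell_k=O(q\sqrt{\delta_k})$ is a linear combination of $\cos y_1$ and $\cos2y_1$. By the first fact,
$$P_{s_k}a=1-\kappa\psi+O(\kappa s_*\sqrt{\delta_k}).$$
Factoring out $1+\beta_k$ and expanding the logarithm gives
$$\log\frac{\rho_{k+1}}{\rho_k}=\log(1+\beta_k)+\frac{\ell_k}{1+\beta_k}-\kappa\psi+O\big(q^9\sqrt{\delta_k}+q^2\delta_k+\kappa^2\big).$$
The first two terms form a polynomial of degree at most two in $u$. Now sum over $0\le k<n$. By (3.12) and $n=q^{-17}$, the total error is $O(q^{1/2}\sqrt{\log n}+q^2\log n+q^{15})=o(1)$. This proves (3.11). $\blacksquare$

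We have no control over $T$, but a third divided difference eliminates it.

**Proof of Theorem 3.5.** The zeros of $\psi_0$ are at
$$(u,v)=(-1,1),\quad(-\tfrac12,-1),\quad(0,-1),\quad(\tfrac12,1).$$
For small $\gamma$, the set $\{\psi_0\le\gamma\}$ on the period torus splits into four disjoint sets $A_0,A_1,A_2,A_3$, which shrink to these zeros in the order listed. The last three zeros are nondegenerate minima in $y$. Near the first, $\psi_0\asymp(y_1-\pi)^4+y_2^2$. Hence
$$|A_0|\asymp\gamma^{3/4},\qquad|A_1|\asymp|A_2|\asymp|A_3|\asymp\gamma .$$

Suppose that $\delta_n\le\nu\kappa\gamma/200$. By (3.10), $\langle\psi\rho_n\rangle\le\gamma/200$ and $\langle u\rho_n\rangle=o(1)$. View $\rho_n$ as a probability measure on the torus. By Markov's inequality, it gives mass at least $9/10$ to $\{\psi\le\gamma/20\}$. On this set $(u^2-\frac14)^2\le\frac1{20}<\frac1{16}$, so for large $n$ the set lies in $A_1\cup A_3$. Since $\langle u\rho_n\rangle=o(1)$, the masses of $A_1$ and $A_3$ differ by at most $\frac15+o(1)$. Both are therefore at least $\frac13$, while the masses of $A_0$ and $A_2$ are at most $1$.

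By averaging, there are points $z_i\in A_i$ and a constant $C$ such that
$$\rho_n(z_0)\le C\gamma^{-3/4},\qquad\rho_n(z_2)\le C\gamma^{-1},\qquad\min\{\rho_n(z_1),\rho_n(z_3)\}\ge C^{-1}\gamma^{-1}.$$
Let $\sigma_0,\dots,\sigma_3$ be the weights of the third divided difference at the nodes $u(z_i)$, normalized by $\sigma_0=-1$. They annihilate polynomials of degree at most two, so $\sigma_1+\sigma_2+\sigma_3=1$. The nodes tend to equally spaced points, so the weights tend to $(-1,3,-3,1)$. The bounds on $\rho_n(z_i)$ therefore give
$$\sum_i\sigma_i\log\rho_n(z_i)\ge\frac14\log\frac1\gamma-O(1)=\Big(\frac14-o(1)\Big)\log t .$$
On the other hand, $0\le\psi(z_i)\le\frac{25}{16}\gamma$. So (3.11) gives, for large $n$,
$$\sum_i\sigma_i\log\rho_n(z_i)=-t\sum_i\sigma_i\psi(z_i)+o(1)\le8t\gamma=\frac15\log t .$$
This is a contradiction. Hence, for all large $n$,
$$\delta_n>\frac{\nu\kappa\gamma}{200}=\frac{\nu\log t}{8000\,n}>10^{-6}\,\frac{d\log n}n,$$
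where we used $\nu\ge d/3$ and $\log t\ge\frac1{18}\log n$.

Lemma 3.4 transfers this inequality to the source on $B_L$ for large $L$. Finally, $p=1+O(\eta+q)$, so a small $\eta$ makes the density vary by at most one percent. $\blacksquare$

## 4 Examples and Discussions

### 4.1 Optimality of the constant

Let $X=\pm e_1\in\mathbb R^d$ with equal probabilities, and let $0<D<1$. Put $b=\sqrt{1-D}$ and $\lambda_*=\operatorname{artanh}(b)/(2b)$, and let $r_*$ be uniform on $\{\pm be_1\}$. The channel $w_{r_*,\lambda_*}$ has distortion $D$, and
$$c_*(y)\propto e^{-\lambda_*|y|^2}\cosh(2\lambda_*y_1).$$
Since $\tanh$ is strictly concave on $(0,\infty)$, the maxima of $c_*$ are exactly $\pm be_1$, and they are nondegenerate. The maximum value is $1$, because $\int c_*\,dr_*=1$. So $r_*$ minimizes $F(\cdot,\lambda_*)$, and (3.1) follows from (2.2) and (2.3).

Thus every $D\in(0,1)$ is regular, and Theorem 3.4 gives $\sum_{k\le n}\Delta_k\sim\frac d2\log n$. The constant in the summed bound of Theorem 3.1 is therefore optimal in every dimension.

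### 4.2 Behaviour under grid refinement

Theorem 3.2 improves on the bound $(\log N)/n$ when $N>(30(n+1))^{d/2}$. It shows that, at any fixed accuracy, the growth of the iteration count under refinement must eventually stop.

For $d\ge2$, the logarithm is also needed in any bound on $\Delta_n$ that is uniform over finite problems. Fix $n$ and the source of Theorem 3.5. Round the source to grids whose step tends to zero and whose boxes exhaust $\mathbb R^d$, and scale $r_0$ by $h^d$. We argue by induction on $k$. If the earlier factors $c_{r_j,\lambda_j}$ converge locally uniformly under a common Gaussian bound, then $Z_{r_k,\lambda}$ converges locally uniformly as a Riemann sum. Concavity then gives convergence of $\lambda_k$ and $R_k$, and the next factor converges in the same way.

The grid RD value is at most the grid value of $R_k$ for every $k\ge1$. So its upper limit is at most the continuous RD value, by Theorem 3.1. The inequality of Theorem 3.5 therefore holds for all sufficiently fine and large grids in this sequence.

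### 4.3 The fixed-slope algorithm

Lemma 3.1 allows arbitrary multipliers, so it also covers the original BA algorithm. Fix $\lambda$ and put $\Phi(r)=-\int\log Z_{r,\lambda}\,dp$. Taking $\Lambda=(n+1)\lambda$ in (3.5) and minimizing over $D$ gives
$$\sum_{k=1}^n\big(\Phi(r_k)-\inf\Phi\big)\le\frac d2\log(n+1),$$
where the infimum is over probability measures. Equality holds for every $n$ when $p$ is a point mass, since the $k$-th term is then $\frac d2\log(1+1/k)$.

When $p$ is an empirical distribution, this iteration is the EM algorithm for the mixing density of a Gaussian location mixture. From a flat start, it therefore comes within $d\log(n+1)/(2n)$ of the maximal average log-likelihood on every data set.

## 5 Conclusion

Under squared error, the error of the CBA algorithm can be bounded in terms of the dimension and the iteration count alone. On the continuous alphabet it never exceeds $d\log(n+1)/(2n)$, and this order is attained in the worst case for every $d\ge2$. For a fixed compactly supported source at a regular distortion, it is asymptotic to $d/(2n)$.

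We have not determined the worst case for $d=1$. There our results place it between $(1-o(1))/(2n)$ and $\log(n+1)/(2n)$. The construction in Section 3.3 uses its second coordinate to fit four wells into a limited band of frequencies, and we do not know whether a scalar source can produce the same delay.
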